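\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand*{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ND}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

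\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Minimax risk in tempered fractional Vasicek model]{Exact minimax risk over the non-ergodic half-plane in~Vasicek model driven by tempered fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Vasicek model with drift $a+bY$, driven by a tempered fractional Brownian motion with fixed parameters and observed continuously on $[0,T]$. When the worst case is taken over all $a\in\real$ and $b>0$, the minimax mean squared error for each drift parameter is asymptotic to an explicit constant times $T^{-5/2}\sqrt{\log T}$. We find the exact asymptotics for every power loss of order $p\ge2$, and the order $T^{-5p/4}$ for $0<p<2$. In particular, the rate $T$ obtained by Mishura, Ralchenko and Dehtiar for the least-squares estimator of $a$ can be raised, uniformly in $(a,b)$, to $T^{5/4}$ and no further. All the bounds are attained by one explicit estimator, which does not use the parameters of the noise.
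\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to determine how accurately the drift of the tempered fractional Vasicek model can be estimated if one knows only that the model is non-ergodic. The model is
\begin{equation}\label{eq:model}
dY_t=(a+bY_t)\,dt+\sigma\,dB_{H,\lambda}(t),\quad 0\le t\le T,\quad Y_0=y_0.
\end{equation}
Here $a\in\real$ and $b>0$ are unknown, $\sigma>0$, $y_0\in\real$, and $B_{H,\lambda}$ is the tempered fractional Brownian motion (TFBM) of Meerschaert and Sabzikar \cite{TFBM} with $H>0$ and $\lambda>0$.

Mishura and Ralchenko \cite{MR24} constructed strongly consistent least-squares estimators $\hat a_T$ and $\hat b_T$. Mishura, Ralchenko and Dehtiar \cite{MRD} then proved that, for fixed $(a,b)$, the error $T(\hat a_T-a)$ has a normal limit and $e^{bT}(\hat b_T-b)$ has a limit of Cauchy type. These results contain no lower bound, and they give no guarantee that holds for all $(a,b)$ at once.

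We find the best possible guarantee of this kind. For both parameters the optimal uniform rate in probability is $T^{5/4}$, whatever the value of $H$. The mean squared error carries an additional logarithmic factor, and its constant can be computed. For example,
\begin{equation}\label{eq:intro}
\inf_{\vartheta_T}\ \sup_{a\in\real,\,b>0}\E(\vartheta_T-b)^2
\sim 24\left(\frac{5\,\Gamma(H+\frac12)}{\sqrt\pi\,\lambda\,\Gamma(H)}\right)^{1/2}\frac{\sqrt{\log T}}{T^{5/2}},
\quad T\to\infty,
\end{equation}
where the infimum is over all estimators. The risk for $a$ has the same order. The difficulty is confined to the point $(a,b)=(0,0)$: outside any neighbourhood of it, our estimator converges uniformly at the rate $T^{3/2}$.

The exponent $5/4$ comes from the property that separates TFBM in \cite{MRD} from the noises studied earlier, namely its bounded variance. One has $\sigma B_{H,\lambda}(t)=X_t-X_0$ with a stationary process $X$, so the trajectory initially fluctuates around the \emph{random} level $m=y_0-X_0$. Informally, for small $bT$,
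\[
Y_t\approx m+(a+bm)\,t+\tfrac12\,b\,(a+bm)\,t^2+X_t .
\]
Only the quadratic term separates $a$ from $b$, and its coefficient can be measured with an error of order $T^{-5/2}$. This coefficient is quadratic in $(a,b)$, which suggests the scale $T^{-5/4}$. Moreover, $m$ occasionally falls so close to the unstable equilibrium $-a/b$ that even a value of $b$ of order $1/T$ goes unnoticed. These rare trajectories determine the risk for losses of order $p\ge2$.

The lower bounds are proved by averaging over the equilibrium $-a/b$ and comparing the resulting mixture with the boundary case $b=0$. The comparison rests on a Hilbert--Schmidt estimate in the Cameron--Martin space of $X$ that is uniform in $T$. The matching estimator is a truncated form of the classical three-sums rule for fitting an exponential curve.

Drift estimation in the Vasicek model with fractional Brownian noise has been treated by least squares in \cite{XiaoYu} and by maximum likelihood in \cite{TXY}. A class of Gaussian noises with polynomially growing variance was considered in \cite{EsSebaiy}. For TFBM with a linear drift, that is, when $b=0$ is known, an estimator with rate $T$ was recently given in \cite{ElOmari}. All these are limit theorems at a fixed parameter. We know of no earlier bound for the minimax risk over the half-plane $b>0$ in the model \eqref{eq:model}. The representation of TFBM through a stationary process is studied in \cite{LimEab}, and the rate $T^{3/2}$ for a linear trend in stationary noise is classical \cite{Grenander}.

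In discrete time, autoregressive and moving average roots that are both close to one were studied in \cite{NabeyaPerron}. The link between the initial value of an over-differenced series and an unknown level is discussed in \cite{DavisSong}. The slowing of rates at points of singular information is well known \cite{Rotnitzky}, and so is the gap between pointwise and uniform rates that it can cause \cite{HeinrichKahn}. Exact global minimax constants near nonidentification, with pure power rates, were recently obtained in another setting in \cite{YangWu}. Our logarithmic factor arises because a very small risk at one point forces a large risk at another. This principle is due to Lepskii \cite{Lepskii} and to Brown and Low \cite{BrownLow}.

The paper is organized as follows. Section~\ref{sec:main} describes the noise, defines the estimators and states the main result. Section~\ref{sec:proofs} contains the proofs. Subsection~\ref{ssec:repr} gives two representations of the observed process, Subsection~\ref{ssec:lower} prepares the lower bounds, Subsection~\ref{ssec:upper} bounds the risk of the estimators, and Subsection~\ref{ssec:final} completes the argument. Appendices~\ref{app:gauss} and~\ref{app:legendre} collect the facts on Gaussian measures and Legendre polynomials that we need.

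\section{Model description and main result}\label{sec:main}

\subsection{Tempered fractional Brownian motion}
Let $W$ be a two-sided Wiener process, and let $X$ be the continuous modification of the stationary Gaussian process
\[
X_t=\sigma\int_{-\infty}^t e^{-\lambda(t-u)}(t-u)^{H-\frac12}\,dW_u .
\]
The definition of TFBM in \cite{TFBM} says precisely that $\sigma B_{H,\lambda}(t)=X_t-X_0$. Put
\begin{equation}\label{eq:vtau}
v^2=\E X_0^2=\frac{\sigma^2\Gamma(2H)}{(2\lambda)^{2H}},
\qquad
\tau=\frac{\sigma\,\Gamma(H+\frac12)}{\lambda^{H+1/2}} .
\end{equation}
The Fourier transform of the kernel is $\sigma\Gamma(H+\frac12)(\lambda+i\omega)^{-H-1/2}$. Hence
\begin{equation}\label{eq:specX}
\E X_0X_t=\frac{\tau^2}{2\pi}\int_\real e^{i\omega t}\Bigl(1+\frac{\omega^2}{\lambda^2}\Bigr)^{-H-\frac12}d\omega .
\end{equation}

\subsection{Estimators of the drift parameters}
We write $\ip\cdot\cdot$ and $\norm\cdot$ for the inner product and the norm of $L^2[0,1]$, and $L_0,L_1,\dots$ for the orthonormal Legendre polynomials on $[0,1]$. For $T\ge3$ set
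\[
y(s)=Y_{Ts}\ \ (0\le s\le1),\qquad \eps=T^{-1/2},\qquad \ell=\sqrt{\log T},\qquad K=\lceil\ell\rceil,\qquad M=\lceil\ell^4\rceil+1 .
\]
From the differences
\[
D_1=\int_{1/3}^{2/3}y(s)\,ds-\int_0^{1/3}y(s)\,ds,\qquad
D_2=\int_{2/3}^{1}y(s)\,ds-\int_{1/3}^{2/3}y(s)\,ds
\]
we form a preliminary estimator of $bT$ and a truncation level:
\[
\tilde h=3\log^+\frac{\abs{D_2}\vee\eps}{\abs{D_1}\vee\eps},
\qquad
\bar h=\sqrt\eps\,\exp\Bigl\{\frac{\abs{D_2-D_1}}{\eps}\Bigr\}.
\]
The next two statistics measure the curvature of the path and the level of the noise:
\[
S=\Bigl(T\sum_{j=2}^K\ip y{L_j}^2\Bigr)^{1/2},
\qquad
\hat\tau=\Bigl(\frac TM\sum_{j=M+1}^{2M}\ip y{L_j}^2\Bigr)^{1/2}.
\]
We truncate $\tilde h$ unless the curvature is significant:
\[
h^*=\begin{cases}\tilde h,&\text{if } S>\hat\tau\,(\ell+2\sqrt K),\\
\tilde h\wedge\bar h,&\text{otherwise.}\end{cases}
\]
Finally, let $\phi(s)=54\,s\,(1-3s)_+$, so that $\int_0^1\phi=1$ and $\norm{\phi'}=18$, and define
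\begin{equation}\label{eq:est}
a_T^*=-\frac{\ip y{\phi'}+h^*\ip y\phi}{T},\qquad b_T^*=\frac{h^*}{T}.
\end{equation}
These estimators do not involve $H$, $\lambda$ or $\sigma$.

\subsection{Main result}
Let $\Theta$ be any fixed set such that
\[
(-r_0,r_0)\times(0,r_0)\subset\Theta\subset\real\times(0,\infty)\quad\text{for some } r_0>0 .
\]
The principal case is the whole half-plane. To treat $a$ and $b$ together, we fix $w=(w_1,w_2)\ne(0,0)$ and consider the risk
\[
\RR_T(w,p)=\inf_{\vartheta_T}\sup_{(a,b)\in\Theta}\E\abs{\vartheta_T-w_1a-w_2b}^p .
\]
The infimum is over all measurable functions of $\{Y_t,\,0\le t\le T\}$, which are allowed to depend on $H,\lambda,\sigma,y_0$.

Let $d(h)$ be the distance in $L^2[0,1]$ from $s\mapsto e^{hs}$ to the affine functions, and let $\psi$ be the density of $\ND(y_0,v^2)$. For $p\ge2$ put
\[
\kappa_p=\sup_{h>0}\frac{h^p}{d(h)},\qquad
\Psi_{w,p}=\max_{u\in\real}\abs{w_2-w_1u}^p\psi(u).
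\]
Appendix~\ref{app:legendre} gives $d$ in closed form and shows that $\kappa_p<\infty$ and $\kappa_2=12\sqrt5$.

\begin{theorem}\label{th:main}
Fix $H,\lambda,\sigma>0$, $y_0\in\real$ and $w\ne0$, and let $T\to\infty$.
\begin{enumerate}[(i)]
\item For every $p\ge2$,
\begin{equation}\label{eq:main}
\RR_T(w,p)\sim 2\,\tau\,\kappa_p\,\Psi_{w,p}\,\frac{\sqrt{\log T}}{T^{p+1/2}} .
\end{equation}
\item For every $0<p<2$, the quantity $T^{5p/4}\RR_T(w,p)$ eventually stays between two positive constants.
\item For every $r>0$,
\[
\liminf_{T\to\infty}\ \inf_{\vartheta_T}\sup_{(a,b)\in\Theta}
\prob\bigl(T^{5/4}\abs{\vartheta_T-w_1a-w_2b}>r\bigr)>0 .
\]
\item Statements (i) and (ii) remain true if $\RR_T(w,p)$ is replaced by the maximal risk over $\Theta$ of the estimator $w_1a_T^*+w_2b_T^*$.
\end{enumerate}
\end{theorem}

The next statement shows that the origin is the only point responsible for these rates.

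\begin{proposition}\label{prop:away}
For all $\delta>0$ and $p>0$,
\[
\sup_{b>0,\ \abs a+b\ge\delta}\E\bigl(\abs{a_T^*-a}^p+\abs{b_T^*-b}^p\bigr)=O(T^{-3p/2}).
\]
For fixed $a\in\real$ and $b>0$ we have $T^{3/2}(a_T^*-a)\dto\ND(0,324\,\tau^2)$ and $b_T^*-b=O_{\prob}(e^{-bT/5})$.
\end{proposition}

\begin{remark}[Quadratic loss]
For $w=(0,1)$ and $p=2$, the constant in \eqref{eq:main} is $24\sqrt5\,\tau/(\sqrt{2\pi}\,v)$. The duplication formula for $\Gamma$ turns this into \eqref{eq:intro}. For the parameter $a$ the constant is $24\sqrt5\,\tau\,u_*^2\psi(u_*)$, where $u_*$ is a root of $u(u-y_0)=2v^2$ of largest modulus. By \cite[Theorem~2.1]{MRD} and Fatou's lemma, $\liminf T^2\E(\hat a_T-a)^2\ge2v^2$ at every fixed parameter. Hence the maximal quadratic risk of $\hat a_T$ exceeds the minimax risk by a factor of order at least $\sqrt{T/\log T}$.
\end{remark}

\begin{remark}[Keeping the Cauchy-type limit]
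Replace $b_T^*$ by the point of $[b_T^*-T^{-2},b_T^*+T^{-2}]$ nearest to $\hat b_T$, leaving $a_T^*$ unchanged. A change of size $T^{-2}$ does not affect Theorem~\ref{th:main}(iv). At a fixed parameter, the new estimator equals $\hat b_T$ with probability tending to one, since both $b_T^*$ and $\hat b_T$ have exponentially small errors. It therefore has the limit law of \cite{MRD} at the rate $e^{bT}$.
\end{remark}

\begin{remark}[Scope]
For $p<2$ we determine the order of the risk but not its constant. The pointwise statements of Proposition~\ref{prop:away} are not claimed to be optimal. The remainder terms in our proof of \eqref{eq:main} are smaller than the main term only by logarithmic factors, so the constant need not describe the risk at moderate $T$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We work on the unit interval and use the notation
\[
k=aT,\quad h=bT,\quad \mu=-\frac kh,\quad x(s)=X_{Ts},\quad m=y_0-x(0),\quad \iota(s)=s,\quad e_z(s)=e^{zs}.
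\]
The variable $m$ has density $\psi$. The law of $y$ in $C[0,1]$ is denoted by $P_{k,h}$; it is defined for $h=0$ as well. The positive constants $C,c$ may depend on $H,\lambda,\sigma,y_0,w,p$ and on quantities declared fixed, but not otherwise on $T,k,h$. All estimates are asserted for $T\ge T_0$, where $T_0$ has the same kind of dependence.

Write $\hat g(\omega)=\int e^{-i\omega s}g(s)\,ds$. By \eqref{eq:specX}, for $g\in L^2[0,1]$ extended by zero,
\begin{equation}\label{eq:spec}
\Var\ip xg=\frac1{2\pi}\int_\real\abs{\hat g}^2f\,d\omega\le\tau^2\eps^2\norm g^2,
\qquad
f(\omega)=\tau^2\eps^2\Bigl(1+\frac{\omega^2}{\lambda^2T^2}\Bigr)^{-H-\frac12}.
\end{equation}

The plan is to write $y$ as an exponential curve with random amplitude plus noise, in two ways. The first form is used for the lower bounds. In the second the noise is controlled uniformly in $h$, and this yields the upper bounds.

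\subsection{Representations of the observed process}\label{ssec:repr}
Define the operators
\[
J_hg(s)=\int_0^se^{h(s-u)}g(u)\,du,\qquad A_h=\Id+hJ_h=(\Id-hJ_0)^{-1}.
\]
Equation \eqref{eq:model} becomes
\begin{equation}\label{eq:resc}
y=m+x+k\iota+hJ_0y .
\end{equation}
For $h>0$ this reads $(\Id-hJ_0)(y-\mu)=m-\mu+x$. Therefore
\begin{equation}\label{eq:forward}
y=\mu+(m-\mu)e_h+A_hx .
\end{equation}
Now put
\[
m_h=m+h\ip x{e_{-h}},\qquad \zeta=m_h-\mu,\qquad n(s)=x(s)-h\int_s^1e^{h(s-u)}x(u)\,du .
\]
Splitting $\int_0^s=\int_0^1-\int_s^1$ in \eqref{eq:forward}, we obtain
\begin{equation}\label{eq:backward}
y=\mu+\zeta e_h+n .
\end{equation}

\begin{lemma}\label{l:noise}
Let $h>0$.
\begin{enumerate}[(i)]
\item For $g\in L^2[0,1]$, both $\ip ng$ and $\ip{x-n}g$ have variance at most $\tau^2\eps^2\norm g^2$. Moreover, $h\ip n\phi=\ip{x-n}{\phi'}$.
\item The variable $m_h$ has law $\ND(y_0,v_h^2)$, where
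\[
\abs{v_h-v}\le\tau\eps\sqrt{h/2},\qquad \frac c{1+h}\le v_h\le2v .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F=J_{-h}g$. Then $g=F'+hF$ and $F(0)=0$, so
\[
\norm g^2=\norm{F'}^2+\norm{hF}^2+hF(1)^2 .
\]
By Fubini's theorem, $\ip{x-n}g=\ip x{hF}$ and $\ip ng=\ip x{F'}$. The variance bounds now follow from \eqref{eq:spec}. The last identity follows from $(n-x)'=hn$ by integration by parts.

(ii) The standard deviation of $h\ip x{e_{-h}}$ is at most $\tau\eps\sqrt{h/2}$ by \eqref{eq:spec}, and at most $v$ by Minkowski's inequality. It remains to bound $v_h$ from below. Since $he^{-h}<\frac12$,
\[
v_h^2=\frac1{2\pi}\int_\real\frac{\abs{he^{i\omega-h}-i\omega}^2}{h^2+\omega^2}f(\omega)\,d\omega
\ge\frac1{4(1+h^2)}\cdot\frac1{2\pi}\int_{\abs\omega\ge1}f(\omega)\,d\omega
\ge\frac{v^2-\tau^2\eps^2/\pi}{4(1+h^2)} .\qedhere
\]
\end{proof}

\subsection{Comparison with the boundary case \texorpdfstring{$b=0$}{b=0}}\label{ssec:lower}
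Let $\gamma$ be the law of $x$ in $C[0,1]$ and $\HH$ its Cameron--Martin space, complexified when necessary. Both depend on $T$. By the spectral representation,
\begin{equation}\label{eq:CM}
\norm g_\HH^2=\inf\Bigl\{\frac1{2\pi}\int_\real\frac{\lvert\hat G\rvert^2}{f}\,d\omega:\ G\in L^2(\real),\ G|_{[0,1]}=g\Bigr\}.
\end{equation}
We write $\norm\cdot_\HS$ for the Hilbert--Schmidt norm of operators on $\HH$. Decompose
\[
e_h=\alpha_h+\beta_h\iota+g_h,\qquad g_h\perp1,\iota\ \text{ in } L^2[0,1],
\]
so that $\norm{g_h}=d(h)$.

\begin{lemma}\label{l:CM}
\begin{enumerate}[(i)]
\item For fixed $h>0$, $\limsup_{T\to\infty}\tau\eps\norm{g_h}_\HH\le d(h)$.
\item For $0<h\le1$ we have $\eps\norm{g_h}_\HH\le Ch^2$ and $\abs{\beta_h}\le Ch$.
\item For fixed $h_1$ and all $0\le h\le h_1$, the operator $J_h$ maps $\HH$ into itself and $\norm{J_h}_\HS\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
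(i) Choose an extension $G\in C_c^\infty(\real)$ of $g_h$ whose $L^2(\real)$ norm is arbitrarily close to $d(h)$, and apply dominated convergence in \eqref{eq:CM}.

(ii) For $g\in C^\infty(\real)$, let $\abs g_*$ be the largest modulus on $[-1,2]$ of $g$ and its derivatives of order at most $\lceil H+\frac12\rceil$. Since $1+(u+u')^2\le2(1+u^2)(1+u'^2)$, we have
\[
\frac{f(\omega)}{f(\omega+\eta)}\le C(1+\eta^2)^{H+\frac12}.
\]
Multiply $g$ by a fixed smooth cutoff which equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Then \eqref{eq:CM} gives
\begin{equation}\label{eq:modul}
f(\omega)\,\norm{g\,e_{i\omega}}_\HH^2\le C\abs g_*^2,\qquad\omega\in\real .
\end{equation}
For $h\le1$ we have $\abs{e_h-1-h\iota}_*\le Ch^2$. Projecting this function on the affine functions, we get $\abs{\beta_h-h}\le Ch^2$ and $\abs{g_h}_*\le Ch^2$. Now take $\omega=0$ in \eqref{eq:modul}.

(iii) By \eqref{eq:CM}, the map $u\mapsto(2\pi)^{-1/2}\int e_{i\omega}\sqrt{f(\omega)}\,u(\omega)\,d\omega$ is a partial isometry of $L^2(\real)$ onto $\HH$. Its composition with $J_h$ is the integral operator with the $\HH$-valued kernel $(2\pi)^{-1/2}\sqrt{f(\omega)}\,J_he_{i\omega}$. Hence $J_h$ acts in $\HH$ and
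\[
\norm{J_h}_\HS^2=\frac1{2\pi}\int_\real f(\omega)\,\norm{J_he_{i\omega}}_\HH^2\,d\omega,
\]
provided that the integral is finite. For $\abs\omega\ge1$ we use $J_he_{i\omega}=(e_{i\omega}-e_h)/(i\omega-h)$. By \eqref{eq:modul} and $f(\omega)\le f(0)$, the integrand is then at most $C\omega^{-2}$. For $\abs\omega<1$ we have $\abs{J_he_{i\omega}}_*\le C$, so the integrand is at most $f(0)\norm{J_he_{i\omega}}_\HH^2\le C$.
\end{proof}

The line $b=0$ does not belong to $\Theta$. The next lemma allows us to use it nevertheless.

\begin{lemma}\label{l:TV}
For fixed $T$ and $k$, $P_{k,h}\to P_{k,0}$ in total variation as $h\downarrow0$.
\end{lemma}

\begin{proof}
Let $Rg=g-g(0)$. This operator is bounded on $\HH$, because $\HH$ contains the constants. Since $RJ_h=J_h$, the operator $\tilde A_h=\Id+hJ_hR$ has inverse $\Id-hJ_0R$ and satisfies $R\tilde A_h=A_hR$. By \eqref{eq:resc},
\[
y=y_0+R\bigl(\tilde A_hx+(k+hy_0)\tilde A_h\iota\bigr),\qquad h\ge0 .
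\]
Lemma~\ref{l:CM}(iii), Lemma~\ref{l:KL} and Pinsker's inequality show that the law of $\tilde A_hx$ tends to $\gamma$ in total variation. The shift $(k+hy_0)\tilde A_h\iota$ tends to $k\iota$ in $\HH$. The Cameron--Martin theorem completes the proof.
\end{proof}

For a non-random $z\in\real$, let $Q_{z,h}$ be the law of
\[
y^{z,h}=m+z(e_h-1)+A_hx .
\]
The following lemma is the core of the lower bounds. As usual, $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{l:transfer}
Fix $h_1$. Let $0<h\le h_1$ and let $F\subset C[0,1]$ be a Borel set.
\begin{enumerate}[(i)]
\item For every bounded interval $I$ and every $z_0>0$,
\begin{equation}\label{eq:mix}
\int_IP_{-h\mu,h}(F^c)\,d\mu\ge\int_{-z_0}^{z_0}\bigl(\prob(m-z\in I)-Q_{z,h}(F)\bigr)\,dz .
\end{equation}
\item If $z,r\in\real$ and $P_{z\beta_h,0}(F)\le\Phi(-r)$, then
\[
Q_{z,h}(F)\le\frac{C}{\bigl|\log\Phi(\abs z\norm{g_h}_\HH-r)\bigr|},
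\]
where $C$ does not depend on $z$, $r$ or $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:forward}, the solution with parameters $(-h\mu,h)$ equals $y^{z,h}$ evaluated at $z=m-\mu$. For each path $x$ we make this substitution in the integral over $\mu$:
\[
\int_IP_{-h\mu,h}(F^c)\,d\mu=\E\int_I\ind\{y^{m-\mu,h}\notin F\}\,d\mu
=\int_\real\prob\bigl(m-z\in I,\ y^{z,h}\notin F\bigr)\,dz .
\]
This implies \eqref{eq:mix}.

(ii) Let $\Xi(g)=y_0+g-g(0)+z\beta_h\iota$. Then $\Xi(x)$ has law $P_{z\beta_h,0}$, so $\gamma(\Xi^{-1}F)\le\Phi(-r)$. Since $A_hx(0)=x(0)$ and $g_h-g_h(0)+\beta_h\iota=e_h-1$, we also have
\[
\Xi(A_hx+zg_h)=y^{z,h}.
\]
Thus $Q_{z,h}(F)=\prob(A_hx\in F')$, where $F'=\Xi^{-1}F-zg_h$. By \eqref{eq:NP},
\[
\gamma(F')\le\Phi(\abs z\norm{g_h}_\HH-r).
\]
By Lemmas~\ref{l:KL} and~\ref{l:CM}(iii), the Kullback--Leibler divergence of the law of $A_hx$ from $\gamma$ is at most $h^2(\norm{J_h}_\HS^2+\norm{J_0}_\HS^2)\le C$. It remains to apply \eqref{eq:entropy}.
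\end{proof}

\subsection{Risk of the estimators}\label{ssec:upper}
In this subsection $k\in\real$ and $h>0$ are arbitrary. Put
\[
q=e^{h/3},\qquad D=\frac{\zeta(q-1)^2}h,\qquad U=\frac{h\abs D}\eps=\frac{\abs\zeta(q-1)^2}{\eps}.
\]
We shall use the elementary bounds
\begin{equation}\label{eq:q}
q-1\ge\frac{h(1+h)}{18},\qquad (q-1)^2=4q\sinh^2\frac h6\ge\frac{h^2e^{h/3}}9 .
\end{equation}
By \eqref{eq:backward}, the differences $D_1-D$ and $D_2-qD$ have the form $\ip ng$ with $\norm g\le1$. Define
\[
N=1+\abs{m_h-y_0}+\eps^{-1}\bigl(\abs{D_1-D}+\abs{D_2-qD}+\abs{\ip x{\phi'}}+(1+h)\abs{\ip n\phi}\bigr).
\]
By Lemma~\ref{l:noise}, $N-1$ is a sum of the moduli of five centered Gaussian variables with uniformly bounded variances. In particular, $\prob(N>u)\le Ce^{-cu^2}$. These variables are jointly Gaussian with $\zeta$. Hence Lemma~\ref{l:smooth}, Lemma~\ref{l:noise}(ii) and \eqref{eq:q} give, for fixed $j\ge0$ and every measurable $g\ge0$,
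\begin{equation}\label{eq:smoothU}
\E\bigl[N^jg(U)\bigr]\le C\eps\,h^{-2}e^{-h/4}\int_0^\infty g(u)\,du .
\end{equation}

The main part of the risk will come from the event
\[
\BB=\bigl\{S\le\hat\tau(\ell+2\sqrt K),\ \bar h<h\bigr\},
\]
on which the estimator is truncated below the true value. We also put
\[
\Delta=(h-\tilde h)_++(h^*-h)_+,\qquad Z=\abs{w_2-w_1m_h}\le CN,\qquad G_h=1+\log^+\frac h{\sqrt\eps}.
\]

\begin{lemma}\label{l:path}
The following inequalities hold almost surely:
\begin{gather}
(\tilde h-h)_+\le12N^2\Bigl(1\wedge\frac hU\Bigr),\qquad
\lvert\tilde h-h\rvert\le12N^2\frac hU\quad\text{if } U\ge h,\label{eq:tilde}\\
h>\sqrt\eps\quad\text{and}\quad U\le\frac{18NG_h}{1+h}\le C\ell^2N\quad\text{on }\BB,\label{eq:onB}\\
T\abs{w_1(a_T^*-a)+w_2(b_T^*-b)}\le Zh\ind_\BB+Z\Delta+C\eps\bigl(N^3+\ell^2N\ind_\BB\bigr).\label{eq:decomp}
\end{gather}
\end{lemma}

\begin{proof}
The function $g(u)=\log(\abs u\vee1)$ satisfies
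\[
\abs{g(u+z)-g(u)}\le\frac{2(1+\abs z)^2}{\abs u\vee1}.
\]
Indeed, if $\abs u\ge2\abs z$, then $\abs{g'}\le2/(\abs u\vee1)$ between $u$ and $u+z$. Otherwise it suffices to use $\abs{g'}\le1$. Let $h_0=3g(qD/\eps)-3g(D/\eps)$. Then $0\le h_0\le h$, and $h_0=h$ if $U\ge h$. Since $\tilde h=\bigl(3g(D_2/\eps)-3g(D_1/\eps)\bigr)_+$, we get $\lvert\tilde h-h_0\rvert\le12N^2(1\wedge h/U)$. This proves \eqref{eq:tilde}, and also
\begin{equation}\label{eq:crude}
\lvert\tilde h-h\rvert\le12N^2(1+h)\Bigl(1\wedge\frac hU\Bigr).
\end{equation}

Next, by the definition of $N$,
\begin{equation}\label{eq:second}
\abs{\frac{\abs{D_2-D_1}}\eps-\frac{q-1}h\,U}\le N .
\end{equation}
If $\bar h<h$, then $h>\sqrt\eps$ and $U(q-1)/h\le N+\log(h/\sqrt\eps)\le NG_h$. Together with \eqref{eq:q} this gives \eqref{eq:onB}.

We always have $0\le h^*\le\tilde h$, and outside $\BB$ we have $h^*\ge\tilde h\wedge h$. Therefore
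\begin{equation}\label{eq:hstar}
\abs{h^*-h}\le h\ind_\BB+\Delta,\qquad\Delta\le\lvert\tilde h-h\rvert .
\end{equation}
By \eqref{eq:resc}, $(y-x)'=k+hy$. Integrating this against $\phi$, we find
\begin{equation}\label{eq:aerr}
T(a_T^*-a)=-\ip x{\phi'}-(h^*-h)(m_h+\rho),
\end{equation}
where $\rho=\ip y\phi-m_h=\zeta\ip{e_h-1}\phi+\ip n\phi$. Since $\phi$ is a probability density on $[0,\frac13]$, \eqref{eq:q} yields
\begin{equation}\label{eq:rho}
\abs\rho\le\abs\zeta(q-1)+\frac{\eps N}{1+h}\le\frac\eps{1+h}\Bigl(\frac{18U}h+N\Bigr).
\end{equation}
Consequently $\Delta\abs\rho\le C\eps N^3$ by \eqref{eq:crude}, and $h\abs\rho\le\eps(18U+N)\le C\eps\ell^2N$ on $\BB$. The left-hand side of \eqref{eq:decomp} is at most $Z\abs{h^*-h}+\abs{w_1}(\eps N+\abs{h^*-h}\abs\rho)$, so \eqref{eq:decomp} follows from \eqref{eq:hstar}.
\end{proof}

Let $\Pi$ and $\Pi'$ be the orthogonal projections on the spans of $L_2,\dots,L_K$ and of $L_{M+1},\dots,L_{2M}$, respectively. Put
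\[
d_K(h)=\norm{\Pi e_h},\qquad\Lambda=\frac{\abs\zeta d_K(h)}\eps,\qquad\chi=\frac{\norm{\Pi n}}\eps .
\]
By \eqref{eq:backward}, Lemma~\ref{l:noise}(i) and \eqref{eq:conc},
\begin{equation}\label{eq:S}
\abs{S-\Lambda}\le\chi,\qquad\prob\bigl(\chi>\tau(\sqrt K+u)\bigr)\le e^{-u^2/2},\quad u\ge0 .
\end{equation}

\begin{lemma}\label{l:tau}
For $0<h\le\ell$ there is an event $\Omega_0$ with $\prob(\Omega_0^c)\le3T^{-2}$ on which
\[
\abs{\hat\tau-\tau}\le\frac C\ell+\frac\Lambda T .
\]
\end{lemma}

\begin{proof}
We have $\hat\tau=\norm{\Pi'y}/(\eps\sqrt M)$ and $\Pi'y=\Pi'x-\Pi'(x-n)+\zeta\Pi'e_h$. We estimate the three terms in turn.

Since $0\le1-f(\omega)/f(0)\le C(1\wedge\omega^2/T^2)$, formulas \eqref{eq:spec} and \eqref{eq:Lhat} give
\[
0\le\tau^2-\eps^{-2}\Var\ip x{L_j}\le Cj^3/T .
\]
Hence $\eps^{-2}\E\norm{\Pi'x}^2=\tau^2M+o(1)$. By \eqref{eq:conc} with $u=2\ell$, we have $\bigl|\eps^{-1}\norm{\Pi'x}-\tau\sqrt M\bigr|\le C\ell$ with probability at least $1-2T^{-2}$.

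By \eqref{eq:spec}, $\E(x(s)-n(s))^2\le\tau^2\eps^2h/2$ for every $s$. So Lemma~\ref{l:noise}(i) and \eqref{eq:conc} give $\eps^{-1}\norm{x-n}\le C\ell$ with probability at least $1-T^{-2}$.

Finally, for $j>M$ and $h\le\ell$ we have $h^{j-2}/(j-2)!\le(e/\ell^3)^{j-2}\le1/T$. Thus $\norm{\Pi'e_h}\le\sqrt M\,d_K(h)/T$ by \eqref{eq:cj}. As $\sqrt M\ge\ell^2$, the three bounds prove the lemma.
\end{proof}

\begin{lemma}\label{l:Delta}
For every $p\ge2$, $\E(N\Delta)^p\le C\eps$.
\end{lemma}

\begin{proof}
Let $\Delta_0=12N^2h\,\bigl(1\wedge\frac{1+h}U\bigr)$. By \eqref{eq:smoothU},
\[
\E(N\Delta_0)^p\le C\eps\,h^{p-2}(1+h)e^{-h/4}\le C\eps .
\]
From \eqref{eq:tilde} and $\tilde h\ge0$ we see that $(h-\tilde h)_+\le\Delta_0$ always, and that $(h^*-h)_+\le\Delta_0$ if $h\ge1$ or $U\ge1$. It remains to estimate $(h^*-h)_+$ when $h<1$ and $U<1$.

In this case $\bar h\le\sqrt\eps\,e^{1+N}$ by \eqref{eq:second}. Hence
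\[
(h^*-h)_+\ind\{U<1\}\le\sqrt\eps\,e^{1+N}+12N^2\ind_{\mathcal A},
\qquad\mathcal A=\bigl\{U<1,\ S>\hat\tau(\ell+2\sqrt K)\bigr\}.
\]
The first term contributes at most $C\eps^{p/2}\le C\eps$ to $\E(N\Delta)^p$.

On $\mathcal A$ we have $\Lambda=Ud_K(h)/(q-1)^2\le9d(1)$, by \eqref{eq:q} and because $d(h)/h^2$ is increasing. So \eqref{eq:S} and Lemma~\ref{l:tau} show that on $\mathcal A\cap\Omega_0$
\[
\chi>(\tau-C/\ell)(\ell+2\sqrt K)-C\ge\tau(\sqrt K+\ell+1).
\]
Therefore $\prob(\mathcal A)\le e^{-(\ell+1)^2/2}+3T^{-2}\le C\eps e^{-\ell}$. It follows that
\[
\E\bigl[N^{3p}\ind_{\mathcal A}\bigr]\le\ell^{6p}\,\prob(\mathcal A)+\E\bigl[N^{3p}\ind\{N>\ell^2\}\bigr]\le C\eps .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:miss}
If $0<p<2$, then $\E[(Zh)^p\ind_\BB]\le C\eps^{p/2}$. If $p\ge2$, then
\[
\limsup_{T\to\infty}\ \sup_{k\in\real,\,h>0}\frac{\E[(Zh)^p\ind_\BB]}{\eps\ell}\le2\tau\kappa_p\Psi_{w,p}.
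\]
\end{lemma}

\begin{proof}
By \eqref{eq:onB} we may assume that $h>\sqrt\eps$, and then $\ind_\BB\le CN^2(1\wedge G_h^2/U^2)$. So \eqref{eq:smoothU} gives
\begin{equation}\label{eq:rough}
\E[(Zh)^p\ind_\BB]\le C\eps\,h^{p-2}e^{-h/4}G_h .
\end{equation}
For $p<2$ the right-hand side is at most $C\eps^{p/2}u^{p-2}(1+\log u)$ with $u=h/\sqrt\eps>1$. This proves the first claim.

Let $p\ge2$. If $h>\ell$, then $G_h\le Ch^2$, and the bound \eqref{eq:rough} is $O(\eps)$. Now let $h\le\ell$. By the Cauchy--Schwarz inequality, the event $\Omega_0^c$ contributes at most $C\ell^p/T=o(\eps)$. On $\BB\cap\Omega_0$,
\[
\Lambda-\chi\le S\le\Bigl(\tau+\frac C\ell+\frac\Lambda T\Bigr)(\ell+2\sqrt K).
\]
Hence $\Lambda\le r_T+2\chi$, where $r_T\sim\tau\ell$ is non-random and does not depend on $(k,h)$. Therefore
\begin{equation}\label{eq:split}
\ind_{\BB\cap\Omega_0}\le\ind\{\Lambda\le r_T+\sqrt K\}+\frac{4\chi^2}{(\Lambda-r_T)^2}\,\ind\{\Lambda>r_T+\sqrt K\}.
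\end{equation}

Consider the second term. We have $\chi^2=\sum_{j=2}^K\eta_j^2$, where $\eta_j=\ip n{L_j}/\eps$ has variance at most $\tau^2$. Also $Z^p\eta_j^2\le C(N^{2p}+\eta_j^4)$. By Lemma~\ref{l:smooth}, this term contributes at most
\[
Ch^pK\cdot\frac{\eps}{v_hd_K(h)}\cdot\frac1{\sqrt K}\le C\eps\sqrt K=o(\eps\ell).
\]
Here we used the bound
\begin{equation}\label{eq:tail}
\frac{h^p}{v_hd_K(h)}\le Ch^{p-2}(1+h)e^{-h/2},
\end{equation}
which follows from Lemma~\ref{l:noise}(ii) and \eqref{eq:cj}.

The first indicator in \eqref{eq:split} confines $m_h=\mu+\zeta$ to an interval of length $2\eps(r_T+\sqrt K)/d_K(h)$. If $\psi_h$ is the density of $m_h$, its contribution is therefore at most
\[
2\eps(r_T+\sqrt K)\cdot\frac{h^p}{d_K(h)}\max_u\abs{w_2-w_1u}^p\psi_h(u).
\]
The first factor is asymptotic to $2\tau\eps\ell$. The maximum is at most $C/v_h$. So by \eqref{eq:tail} we can fix $h_1$ such that the second factor is smaller than $\kappa_p\Psi_{w,p}$ for all $h>h_1$. Uniformly in $0<h\le h_1$, we have $v_h\to v$ by Lemma~\ref{l:noise}(ii) and $d_K(h)/d(h)\to1$ by \eqref{eq:dK}. On this range the second factor is thus at most $\kappa_p\Psi_{w,p}+o(1)$.
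\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Proposition \ref{prop:away}}\label{ssec:final}

\subsubsection*{Upper bounds}
Let $p\ge2$. In \eqref{eq:decomp}, the term $Z\Delta$ has $L^p$ norm $O(\eps^{1/p})$ by Lemma~\ref{l:Delta}, and the last term has $L^p$ norm $O(\eps\ell^2)$. Both are $o((\eps\ell)^{1/p})$, uniformly in $(k,h)$. Minkowski's inequality and Lemma~\ref{l:miss} give
\[
\sup_{a\in\real,\,b>0}T^p\,\E\abs{w_1(a_T^*-a)+w_2(b_T^*-b)}^p\le\bigl(2\tau\kappa_p\Psi_{w,p}+o(1)\bigr)\eps\ell .
\]
If $p<2$, then $\E(N\Delta)^p\le(\E(N\Delta)^2)^{p/2}\le C\eps^{p/2}$. So by Lemma~\ref{l:miss} the same supremum is at most $C\eps^{p/2}=CT^{-p/4}$. These are the upper bounds in (i), (ii) and (iv).

\subsubsection*{Lower bound in (i)}
Let $\vartheta_T$ be any estimators, and let $\mathfrak r_T$ be their maximal risk over $\Theta$ multiplied by $T^p$. It suffices to consider a sequence $T\to\infty$ along which $\mathfrak r_T=O(\eps\ell)$. Fix $h>0$, $\delta\in(0,1)$ and a point $u_*$ at which the maximum $\Psi_{w,p}$ is attained. Put
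\[
I=[u_*-\delta,u_*+\delta],\qquad z_0=(1-\delta)\frac{\tau\eps\ell}{d(h)},\qquad F=\{T\abs{\vartheta_T}>\delta\}.
\]
All values of $(k,h)$ used below are bounded, so those with $h>0$ correspond to points of $\Theta$ when $T$ is large.

Note that $z_0\to0$. Hence, for $\abs z\le z_0$ and small $h'>0$, we have $\abs{w_1z\beta_h+w_2h'}\le\delta/2$. Markov's inequality then gives $P_{z\beta_h,h'}(F)\le(2/\delta)^p\mathfrak r_T$. By Lemma~\ref{l:TV},
\[
P_{z\beta_h,0}(F)\le(2/\delta)^p\mathfrak r_T\le\Phi\bigl(-(1-\delta/2)\ell\bigr),
\]
because the last expression is $T^{-(1-\delta/2)^2/2+o(1)}$. On the other hand, $z_0\norm{g_h}_\HH\le(1-\delta+o(1))\ell$ by Lemma~\ref{l:CM}(i). Lemma~\ref{l:transfer}(ii) now shows that
\[
\sup_{\abs z\le z_0}Q_{z,h}(F)\to0 .
\]

At the parameter $(-h\mu,h)$, the quantity estimated by $T\vartheta_T$ is $h(w_2-w_1\mu)$. On $F^c$ the error is thus at least $h\abs{w_2-w_1\mu}-\delta$. Averaging the risk over $\mu\in I$ and using \eqref{eq:mix}, we obtain
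\[
\mathfrak r_T\ge\Bigl(h\min_{\mu\in I}\abs{w_2-w_1\mu}-\delta\Bigr)_+^p\cdot\frac{2z_0\bigl(\prob(m\in I)-o(1)\bigr)}{2\delta}.
\]
Divide by $\eps\ell$, let $T\to\infty$ and then let $\delta\downarrow0$. Since $\prob(m\in I)/(2\delta)\to\psi(u_*)$, we get
\[
\liminf\frac{\mathfrak r_T}{\eps\ell}\ge2\tau\,\frac{h^p}{d(h)}\,\Psi_{w,p}.
\]
Taking the supremum over $h$ completes the proof of (i).

\subsubsection*{Statement (iii) and the lower bound in (ii)}
Suppose that, for some $r>0$ and some estimators $\vartheta_T$, the supremum $\pi_T$ of the probabilities in (iii) tends to zero along a sequence $T\to\infty$. Fix an interval $I$ of length one and a number $c_0>0$ such that $\abs{w_2-w_1\mu}\ge c_0$ on $I$. Put
\[
h=\frac{4r\sqrt\eps}{c_0},\qquad F=\{T\abs{\vartheta_T}>2r\sqrt\eps\}.
\]
By Lemma~\ref{l:CM}(ii), $\norm{g_h}_\HH$ is bounded, and there is a fixed $z_0>0$ such that $\abs{w_1z\beta_h}\le r\sqrt\eps/2$ for $\abs z\le z_0$. For such $z$ and small $h'>0$ we have $P_{z\beta_h,h'}(F)\le\pi_T$. So $P_{z\beta_h,0}(F)\le\pi_T$ by Lemma~\ref{l:TV}, and $\sup_{\abs z\le z_0}Q_{z,h}(F)\to0$ by Lemma~\ref{l:transfer}(ii).

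For $\mu\in I$ we have $h\abs{w_2-w_1\mu}\ge4r\sqrt\eps$, whence $P_{-h\mu,h}(F^c)\le\pi_T$. Now \eqref{eq:mix} gives
\[
\pi_T\ge\int_{-z_0}^{z_0}\prob(m-z\in I)\,dz-o(1).
\]
The integral is positive and does not depend on $T$, which is a contradiction. This proves (iii). The lower bound in (ii) follows from (iii) by Markov's inequality. The proof of Theorem~\ref{th:main} is complete. \qed

\subsubsection*{Proof of Proposition \ref{prop:away}}
Denote by $\mathcal E$ the left-hand side of \eqref{eq:decomp}, with $w=(1,0)$ or $w=(0,1)$. Suppose first that $U\ge hT$. Then $\Delta\le12N^2/T$ by \eqref{eq:tilde}. If $\BB$ also occurs, then \eqref{eq:onB} gives $T^{3/4}\le hT\le C\ell^2N$, so that $h\le C\ell^2N/T$ and $\ell^2\le N$. Thus $\mathcal E\le C\eps N^3$ on $\{U\ge hT\}$. In all cases, $\mathcal E\le C(1+h)N^3$ by \eqref{eq:decomp} and \eqref{eq:crude}. Hence
\begin{equation}\label{eq:away}
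\E\mathcal E^p\le C\eps^p+C(1+h)^p\,\prob(U<hT)^{1/2}.
\end{equation}

Let $\abs a+b\ge\delta$. If $h\ge\sqrt T$, then $\prob(U<hT)\le Ce^{-h/4}$ by \eqref{eq:smoothU}. If $h<\sqrt T$, then $\abs k\ge\delta T/2$ and $\abs\mu\ge\delta\sqrt T/2$. In this case $\abs\zeta\ge\abs\mu/2$ outside an event of probability at most $Ce^{-cT}$, and then $U/h\ge\abs k/(18\eps)\ge T$ by \eqref{eq:q}. In both cases \eqref{eq:away} is $O(\eps^p)$, which is the first assertion.

Now fix $(a,b)$, so that $h=bT$. By \eqref{eq:smoothU} and \eqref{eq:onB}, with probability tending to one we have $U\ge e^{h/5}$ and the event $\BB$ does not occur. Then $\abs{h^*-h}\le12N^2h/U$, so $b_T^*-b=O_\prob(e^{-bT/5})$. Moreover, \eqref{eq:aerr} and \eqref{eq:rho} give
\[
T(a_T^*-a)=-\ip x{\phi'}+o_\prob(\eps).
\]
Finally, $\eps^{-2}\Var\ip x{\phi'}\to\tau^2\norm{\phi'}^2=324\,\tau^2$ by \eqref{eq:spec} and dominated convergence. \qed

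\appendix

\section{Auxiliary facts on Gaussian measures}\label{app:gauss}

We refer to \cite{Bogachev} for the Cameron--Martin theorem, series expansions of Gaussian vectors, and the concentration and Poincar\'e inequalities.

Let $V$ be a centered Gaussian vector in a separable Hilbert space such that $\Var\ip Vg\le\tau^2\norm g^2$ for all $g$, and let $\varrho^2=\E\norm V^2$. The Poincar\'e inequality gives $\varrho-\tau\le\E\norm V\le\varrho$. So by Gaussian concentration, for $u\ge0$,
\begin{equation}\label{eq:conc}
\prob(\norm V>\varrho+\tau u)\le e^{-u^2/2},\qquad\prob(\norm V<\varrho-\tau-\tau u)\le e^{-u^2/2}.
\end{equation}

Let $\gamma$ be a centered Gaussian measure on $C[0,1]$ with Cameron--Martin space $\HH$. The Cameron--Martin formula and the Neyman--Pearson lemma show that, for Borel sets $F$ and $g\in\HH$,
\begin{equation}\label{eq:NP}
\gamma(F)\le\Phi(-r)\quad\Longrightarrow\quad\gamma(F-g)\le\Phi(\norm g_\HH-r).
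\end{equation}
For any probability measures $Q$ and $P$, the data processing inequality for the partition $\{F,F^c\}$ gives
\begin{equation}\label{eq:entropy}
Q(F)\log\frac1{P(F)}\le\KL(Q\,\|\,P)+\log2 .
\end{equation}

The first lemma below is a standard quantitative form of the Feldman--H\'ajek criterion.

\begin{lemma}\label{l:KL}
Let $x$ have law $\gamma$, and let $A$ be a bounded invertible operator on $C[0,1]$. Suppose that $A-\Id$ and $A^{-1}-\Id$ restrict to Hilbert--Schmidt operators on $\HH$. Then
\[
\KL\bigl(\mathrm{Law}(Ax)\,\|\,\gamma\bigr)\le\norm{A-\Id}_\HS^2+\norm{A^{-1}-\Id}_\HS^2 .
\]
\end{lemma}

\begin{proof}
On $\HH$ the operator $A$ is invertible and $A^*A-\Id$ is compact. So there are orthonormal bases $(u_j)$ and $(u_j')$ of $\HH$ with $Au_j=s_ju_j'$ and $s_j>0$. Let $\xi_j$ be independent standard normal variables. The series $\sum\xi_ju_j$ and $\sum\xi_ju_j'$ converge almost surely in $C[0,1]$, and both have law $\gamma$. Hence $Ax$ has the law of $\sum s_j\xi_ju_j'$. By the data processing inequality, the divergence is at most
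\[
\frac12\sum_j\bigl(s_j^2-1-\log s_j^2\bigr)\le\frac12\sum_j\bigl(s_j-s_j^{-1}\bigr)^2=\frac12\norm{A^*-A^{-1}}_\HS^2 .
\]
It remains to write $A^*-A^{-1}=(A-\Id)^*-(A^{-1}-\Id)$.
\end{proof}

\begin{lemma}\label{l:smooth}
Let $(\eta,\zeta)$ be a Gaussian vector with $\E\eta=0$, $\Var\eta\le1$ and $\Var\zeta=s^2>0$. For $j\ge0$ and measurable $g\ge0$,
\[
\E\bigl[\abs\eta^jg(\zeta)\bigr]\le\frac{C_j}s\int_\real g(u)\,du,
\]
where $C_j$ depends only on $j$.
\end{lemma}

\begin{proof}
Put $\xi=(\zeta-\E\zeta)/s$. Gaussian regression gives $\E[\abs\eta^j\mid\zeta]\le C_j(1+\abs\xi^j)$. The product of this bound and the density of $\zeta$ is at most $C_j'/s$.
\end{proof}

\section{Legendre polynomials and the function \texorpdfstring{$d$}{d}}\label{app:legendre}

The orthonormal Legendre polynomials on $[0,1]$ are given by Rodrigues' formula
\[
L_j(s)=\frac{\sqrt{2j+1}}{j!}\,\frac{d^j}{ds^j}(s^2-s)^j,
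\]
and they satisfy $\abs{L_j}\le\sqrt{2j+1}$ on $[0,1]$. For $j\ge1$, the polynomial $L_j$ has at most $j$ intervals of monotonicity. Its extension by zero therefore has total variation at most $Cj^{3/2}$, so
\begin{equation}\label{eq:Lhat}
\lvert\hat L_j(\omega)\rvert^2\le Cj^3\omega^{-2}.
\end{equation}

Integrating by parts $j$ times, we get
\[
c_j(h)\coloneqq\ip{e_h}{L_j}=\frac{\sqrt{2j+1}}{j!}\,h^j\int_0^1e^{hs}(s-s^2)^j\,ds .
\]
Furthermore,
\[
d(h)^2=\sum_{j\ge2}c_j(h)^2=\frac{e^{2h}-1}{2h}-\frac{(e^h-1)^2}{h^2}-\frac{3\bigl(h(e^h+1)-2(e^h-1)\bigr)^2}{h^4}.
\]
Since $30(s-s^2)^2$ is a probability density with mean $\frac12$, Jensen's inequality gives the first of the following bounds. The second follows by comparing the integrands:
\begin{equation}\label{eq:cj}
d_K(h)\ge c_2(h)\ge\frac{h^2e^{h/2}}{12\sqrt5},\qquad
0<c_j(h)\le c_2(h)\frac{h^{j-2}}{(j-2)!},\quad j\ge2 .
\end{equation}
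In particular, $\kappa_p<\infty$ for $p\ge2$. Each function $c_j(h)/h^2$ with $j\ge2$ is increasing, and hence so is $d(h)/h^2$. The limit of $d(h)/h^2$ as $h\downarrow0$ is $1/(12\sqrt5)$, so $\kappa_2=12\sqrt5$. The same monotonicity shows that, for fixed $h_1$,
\begin{equation}\label{eq:dK}
\sup_{0<h\le h_1}\Bigl(1-\frac{d_K(h)^2}{d(h)^2}\Bigr)\le\frac{720}{h_1^4}\sum_{j>K}c_j(h_1)^2\to0,\qquad K\to\infty .
\end{equation}

\end{document}
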